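\documentclass{article}
\usepackage{amsmath, amssymb, amsthm}
\usepackage[letterpaper, top=2.54cm, bottom=2.54cm, left=2.18cm, right=2.18cm]{geometry}
\usepackage[colorlinks=true, linkcolor=blue, citecolor=blue, urlcolor=blue]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\BB}{\mathbb{B}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\fe}{\mathfrak{e}}
\newcommand{\fc}{\mathfrak{c}}
\DeclareMathOperator{\val}{val}
\DeclareMathOperator{\ran}{ran}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}

\title{A Folk Theorem in Stationary Feedback Strategies for Linear-Quadratic Jump-Diffusion Games with Control-Dependent Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}
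\begin{document}
\maketitle

\begin{abstract}
This paper studies nonlinear feedback Nash equilibria of infinite-horizon linear-quadratic games with \(N\ge2\) players and positive definite weights. The state is driven by one Brownian motion and a Poisson random measure, and the controls enter the noise. We assume mean-square stabilizability and two rank conditions. The rank conditions hold for almost all diffusion matrices and weights once the state dimension exceeds the total control dimension plus the dimension of the controlled jump directions. We prove that every stabilizing linear feedback profile is approximated arbitrarily well, both in cost and in control, by exact Nash equilibria in pure stationary feedback strategies. These equilibria use no memory and no randomization, have linear growth, are exponentially mean-square stable, and are valid from every initial state. The feedback laws are only Borel measurable, and the closed-loop equation is solved in the weak sense; all its solutions have the same costs. Consequently, under these assumptions, equilibria exist, come arbitrarily close to the cooperative optimum, and can also be arbitrarily costly. The proof applies convex integration to the second-order Nash system and controls the errors through occupation times.
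\end{abstract}

\section{Introduction}
\label{sec:intro}
In many stochastic systems shared by several agents, an action changes the volatility of the state as well as its trend. The usual prediction for such a system is a feedback Nash equilibrium, in which each agent reacts only to the current state. Since past behavior cannot be rewarded or punished, feedback equilibria are commonly expected to be few and inefficient. This expectation underlies algorithms that search for an equilibrium and certify the result. We show that it fails for a large class of linear-quadratic (LQ) games with control-dependent noise.

Linear feedback equilibria of LQ games are described by coupled Riccati equations~\cite{basar1998,engwerda2005,sun2019}. For control-dependent Brownian noise, Handwerker et al.~\cite{handwerker2026a,handwerker2026b} analyzed the local convergence of policy iteration. Wang, Li, Fan, Shen and Xu~\cite{wang2026} treated \(N\)-player jump-diffusion games. They gave a verifiable certificate under which simultaneous policy iteration converges to a linear equilibrium that is unique in a ball of gains. These works search among linear strategies. They leave open which other feedback equilibria the same games have, and whether the inefficiency of the computed equilibrium is forced by the absence of memory.

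Nonlinear feedback equilibria are known in deterministic scalar LQ games. Tsutsui and Mino~\cite{tsutsui1990} found a continuum of them on parts of the state space, and Dockner and Long~\cite{dockner1993} used them to support nearly efficient steady states at small discount rates. Noise is usually regarded as a remedy for multiplicity~\cite{basar1976,tchuendom2018}. Folk theorems, which show that very many outcomes are equilibrium outcomes, typically use patient players and strategies with memory~\cite{fudenberg1986,dutta1995}, although one period of memory can suffice~\cite{barlo2009}. For stochastic differential games, Buckdahn et al.~\cite{buckdahn2004} characterized the limits of approximate equilibrium payoffs in history-dependent strategies, and Sannikov~\cite{sannikov2007} studied equilibria that depend on a public history. To our knowledge, no folk theorem has been available for exact memoryless Nash equilibria of games with control-dependent noise.

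There are two difficulties in proving one. First, the value functions must solve a fully nonlinear second-order system that has as many equations as unknowns and no maximum principle. Second, rough solutions lead to a degenerate stochastic equation with discontinuous coefficients. A solution defined only almost everywhere is then insufficient, since a deviating player may hold the state in a null set.

We use the Hessians of the value functions as incentives, as is done in contracting on volatility~\cite{cvitanic2018}; see also~\cite{horner2022} for the interplay of diffusion and convex kinks. The prescribed action is played in thin layers that are almost tangent to the noise. The value functions are very convex across these layers, so a deviation that turns the noise is costly. Between the layers the players use punishing actions. These are optimal for the punishers as well, and the state leaves such regions quickly. The layers are assembled by convex integration. The ideas of rank-one splitting and of approaching the solution set through open sets are due to Gromov~\cite{gromov1986} and M\"uller and \v Sver\'ak~\cite{muller2003}; see also~\cite{muller2005}.

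The contributions are as follows. Throughout, the weights are positive definite, the Brownian motion is one-dimensional, and Assumptions~\ref{ass:stab}--\ref{ass:full} below are in force.
\begin{enumerate}
\item \textbf{A folk theorem without memory.} Every stabilizing linear profile is a limit, in cost and in control, of exact stationary feedback Nash equilibria of linear growth (Theorem~\ref{thm:folk}). No discounting limit is taken. The feedback laws are Borel, and solutions are understood in the weak sense.
\item \textbf{Existence and efficiency.} Feedback equilibria exist without any weak-coupling condition or solution of the coupled Riccati equations. They approach every weighted cooperative optimum, and their costs have no upper bound (Theorem~\ref{thm:efficiency}).
\item \textbf{Convex integration along trajectories.} We split the local games into finite trees of exact equilibria and measure the unfinished set by occupation time. This yields the incentive inequality at every state, together with a solution of the closed-loop equation.
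\end{enumerate}

Section~\ref{sec:game} formulates the game. Section~\ref{sec:construction} constructs the equilibria and proves the two theorems. Sections~\ref{sec:example} and~\ref{sec:conclusion} contain an example and conclusions.

\paragraph{Notation.}
Let \(\mathcal I=\{1,\ldots,N\}\) with \(N\ge2\), and \(m=m_1+\cdots+m_N\). A vector \(w\in\R^m\) has blocks \(w_i\in\R^{m_i}\), the remaining blocks form \(w_{-i}\), and \(\nabla_i\) is the gradient in \(w_i\). For \(x\ne0\), put \(\hat x=x/|x|\). The process \(W\) is a one-dimensional Brownian motion. The Poisson random measure \(\Pi\) on \(\R_+\times(\R\setminus\{0\})\) has L\'evy measure \(\lambda\), and \(\widetilde\Pi\) is its compensated version. ``A.e.'' for processes refers to \(\dd t\otimes\mathbb P\). The letter \(C\), when it multiplies a bound, denotes a constant that may change from line to line.

\section{Feedback Nash Equilibria for \texorpdfstring{\(N\)}{N}-Player Jump-Diffusion Games}
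\label{sec:game}
In this section, we state the model of~\cite{wang2026}, allow nonlinear feedback, and prove a verification lemma. The state \(X\in\R^n\) and the joint control \(u\in\R^m\) satisfy
\begin{equation}
\label{eq:sde}
\dd X_t=(AX_t+Bu_t)\,\dd t+\sigma(X_t,u_t)\,\dd W_t+\int\bigl(E(e)X_{t-}+F(e)u_t\bigr)\widetilde\Pi(\dd t,\dd e),\qquad \sigma(x,u):=Cx+Du,
\end{equation}
where \(E\) and \(F\) are square integrable with respect to \(\lambda\). A \emph{play} from \(x\) consists of a filtered probability space carrying \((W,\Pi)\), a predictable control \(u\) with almost surely locally square-integrable paths, and the solution \(X\) of~\eqref{eq:sde} with \(X_0=x\). The cost of player \(i\) is
\[
J_i=\E\int_0^\infty\ell_i(X_t,u_t)\,\dd t\in[0,\infty],\qquad \ell_i(x,u):=x^\top N_ix+u^\top R_iu,
\]
where \(N_i>0\) and \(R_i=\diag(R_{i1},\ldots,R_{iN})>0\).

\begin{definition}
\label{def:nash}
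A play \emph{follows} a Borel map \(\kappa:\R^n\to\R^m\) if \(u=\kappa(X)\) a.e. The map \(\kappa\) is a \emph{feedback Nash equilibrium} with value \(V=(V_i)_{i\in\mathcal I}\) if, for every \(x\in\R^n\) and \(i\in\mathcal I\),
\begin{enumerate}
\item[(a)] some play from \(x\) follows \(\kappa\), and every such play has \(J_i=V_i(x)<\infty\);
\item[(b)] every play from \(x\) with \(u_{-i}=\kappa_{-i}(X)\) a.e.\ has \(J_i\ge V_i(x)\).
\end{enumerate}
\end{definition}
The deviations in (b) may depend on the whole history and on private randomization.

For \(K\in\R^{m\times n}\), put \(A_K=A+BK\), \(C_K=C+DK\), \(E_K=E+FK\), and
\begin{gather*}
\mathcal L_K(P):=A_K^\top P+PA_K+C_K^\top PC_K+\int E_K^\top PE_K\,\dd\lambda,\qquad W_i(K):=N_i+K^\top R_iK,\\
Q_i(P):=R_i+D^\top PD+\int F^\top PF\,\dd\lambda .
\end{gather*}
Let \(\mathcal G\) be the set of mean-square stabilizing gains. We use the following standard facts~\cite{damm2004,wang2026}. A gain \(K\) belongs to \(\mathcal G\) if and only if \(\mathcal L_K(P)<0\) for some \(P>0\), so \(\mathcal G\) is open. For \(K\in\mathcal G\), the operator \(-\mathcal L_K\) has an order-preserving inverse. The cost of \(u=KX\) is \(x^\top P_i(K)x\), where \(P_i(K):=-\mathcal L_K^{-1}(W_i(K))>0\).

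Let \(\mathcal J\) be the smallest subspace of \(\R^n\) that contains \(\ran F(e)\) for \(\lambda\)-almost every \(e\).

\begin{assumption}
\label{ass:stab}
The set \(\mathcal G\) is nonempty.
\end{assumption}
\begin{assumption}
\label{ass:noise}
The matrix \(D\) has full column rank, \(\ran D\cap\mathcal J=\{0\}\), and \(\ran(CD)\not\subset\ran D+\mathcal J\).
\end{assumption}
\begin{assumption}
\label{ass:full}
For some \(K\in\mathcal G\) and \(w\in\R^m\), the vectors \(Q_i(P_i(K))w\), \(i\in\mathcal I\), are linearly independent.
\end{assumption}

Assumption~\ref{ass:noise} makes all actions visible in the diffusion vector and forces \(n>m+\dim\mathcal J\). Assumption~\ref{ass:full} excludes identical interests and plays the role of the full-dimension condition in~\cite{fudenberg1986}.

\begin{lemma}[Genericity]
\label{lem:generic}
If \(n>m+\dim\mathcal J\), then Assumption~\ref{ass:noise} holds for almost every \((C,D)\). For any dynamics satisfying Assumption~\ref{ass:stab}, Assumption~\ref{ass:full} holds for almost all weights. Under Assumption~\ref{ass:full}, its rank condition holds for a dense set of \(K\in\mathcal G\).
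\end{lemma}
\begin{proof}
Assumption~\ref{ass:noise} holds if the columns of \(D\) and the first column of \(CD\) are independent modulo \(\mathcal J\). This is the nonvanishing of a nontrivial polynomial in \((C,D)\).

Next, fix \(K\in\mathcal G\) and a vector \(w\) with no zero block. The matrix \(Q_i(P_i(K))\) is linear in \((N_i,R_i)\). For the indefinite choice in which \(R_i\) is the projection on block \(i\) and \(N_i=-K^\top R_iK\), we have \(P_i(K)=0\), and the \(N\) vectors are independent. Hence one of their minors is a nontrivial polynomial in the weights. Finally, for fixed weights each minor is rational in \(K\), which proves the last claim.
\end{proof}

For a smooth function \(\varphi\) with bounded Hessian, and with \(z=E(e)x+F(e)u\), define
\[
\mathcal A^u\varphi(x):=\nabla\varphi(x)\cdot(Ax+Bu)+\tfrac12\sigma(x,u)^\top\nabla^2\varphi(x)\sigma(x,u)+\int\bigl[\varphi(x+z)-\varphi(x)-\nabla\varphi(x)\cdot z\bigr]\lambda(\dd e).
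\]

\begin{lemma}[Verification]
\label{lem:verify}
Let \(\kappa\) be Borel with \(|\kappa(x)|\le C|x|\). Let \(V_i^k\) be smooth functions with bounded Hessians that converge pointwise to \(V_i\), and put \(\mathcal H_i^k(x,u):=\ell_i(x,u)+\mathcal A^uV_i^k(x)\). Suppose that \(C^{-1}|x|^2\le V_i^k(x)\le C|x|^2\) and \(|\mathcal H_i^k(x,u)|\le C(|x|^2+|u|^2)\), uniformly in \(k\), and that for each \(i\in\mathcal I\):
\begin{enumerate}
\item[(a)] \(\liminf_k\mathcal H_i^k(x,(u_i,\kappa_{-i}(x)))\ge0\) for all \(x\) and \(u_i\);
\item[(b)] \(\mathcal H_i^k(X,\kappa(X))\to0\) a.e.\ along every play that follows \(\kappa\);
\item[(c)] from every initial state, some play follows \(\kappa\).
\end{enumerate}
Then \(\kappa\) is a feedback Nash equilibrium with value \(V\). Every play that follows it satisfies \(\E|X_t|^2\le Ce^{-\alpha t}|X_0|^2\) for some fixed \(C,\alpha>0\).
\end{lemma}
\begin{proof}
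If \(\E\int_0^T|u|^2\dd t<\infty\), then \(\E\sup_{t\le T}|X_t|^2<\infty\), and It\^o's formula gives
\begin{equation}
\label{eq:ito}
\E V_i^k(X_T)+\E\int_0^T\ell_i(X_t,u_t)\,\dd t=V_i^k(x)+\E\int_0^T\mathcal H_i^k(X_t,u_t)\,\dd t .
\end{equation}
Plays that follow \(\kappa\) have this integrability by Gronwall's inequality. For them, (b) and dominated convergence yield \(\E V_i(X_T)+\E\int_0^T\ell_i\,\dd t=V_i(x)\) for all \(T\). Since \(\ell_i\ge\alpha V_i\) for some \(\alpha>0\), the function \(\E V_i(X_T)\) decays exponentially, and \(J_i=V_i(x)\).

A deviation with \(J_i<\infty\) has \(\E\int_0^\infty(|X|^2+|u|^2)\dd t<\infty\). By (a) and Fatou's lemma, \(\E V_i(X_T)+\E\int_0^T\ell_i\,\dd t\ge V_i(x)\). Let \(T\to\infty\) along a sequence on which \(\E|X_T|^2\to0\).
\end{proof}

\section{Construction of Nash Equilibria near a Prescribed Profile}
\label{sec:construction}
In this section, we first study the static game formed by the Hamiltonians at one state. We then realize its splittings by oscillations of the value functions and pass to the limit.

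\subsection{Static games and splitting trees}
\label{subsec:static}
Let \(\BB_0\) be the Banach space of \(C^2\) functions on \(\R^m\) with finite norm \(|f(0)|+|\nabla f(0)|+\sup|\nabla^2f|\). A \emph{game} is an element \(g=(g_0,g_1,\ldots,g_N)\) of \(\BB:=\BB_0^{N+1}\). Player \(i\in\mathcal I\) minimizes \(g_i\) over \(w_i\). The component \(g_0\) belongs to no player; it will measure the distance from the prescribed control. Write \(g_{\mathcal I}=(g_1,\ldots,g_N)\), and identify \(c\in\R^N\) with \((0,c)\in\R^{N+1}\).

Let \(\BB_2\subset\BB\) consist of the games whose components are polynomials of degree at most two. Let \(M\) be the matrix with blocks \(\frac12\nabla_i\nabla_j^\top g_i\). For the Hamiltonians of quadratic value functions, \(M\) is the policy-improvement matrix of~\cite{wang2026}.

\begin{definition}
\label{def:static}
Let \(g\) be a game.
\begin{enumerate}
\item[(a)] A point \(w\) is a \emph{strict equilibrium} if each \(g_i\), \(i\in\mathcal I\), is uniformly convex in \(w_i\) on \(\R^m\), \(\nabla_ig_i(w)=0\), and \(M\) is invertible at \(w\). We then put \(\val(g):=g_{\mathcal I}(w)\).
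\item[(b)] The game is a \emph{leaf}, with \emph{control} \(w\), if \(w\) is a strict equilibrium, \(\val(g)=0\), and \(g_0(w)<0\).
\item[(c)] A point \(p\) is a \emph{threat} if \(\inf_{w_i}g_i(w_i,p_{-i})/(1+|w_i|^2)>0\) for every \(i\in\mathcal I\).
\item[(d)] A point \(a\) is a \emph{regular zero} if \(g_{\mathcal I}(a)=0\), \(g_0(a)<0\), and the vectors \(\nabla g_i(a)\), \(i\in\mathcal I\), are independent.
\end{enumerate}
\end{definition}

By the implicit function theorem, a strict equilibrium and \(\val\) extend to \(C^1\) functions of the game nearby. We always use this local branch. Regular zeros also persist under perturbation. Being a threat is an open condition on \((g,p)\) and a convex condition on \(g\).

For \(\gamma\in\R^{N+1}\) and an affine function \(s\not\equiv0\) on \(\R^m\), put
\[
T(\gamma,s):=\{\gamma's^2+2\gamma ss':\ \gamma'\in\R^{N+1},\ s'\text{ affine}\}.
\]
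This is the space of first variations of \(\gamma s^2\).

\begin{definition}
\label{def:edge}
An \emph{edge} \((G,\gamma,s)\) is a segment of games \(G^\theta=G+\theta\gamma s^2\), \(0\le\theta\le1\), with \emph{slope} \(s\), of one of the following types.
\begin{enumerate}
\item[(I)] No end is designated a leaf, and a common threat of both ends is given.
\item[(II)] The end \(G^1\) is a leaf, \(D\val(G^1)\) maps \(T(\gamma,s)\) onto \(\R^N\), and a common threat of both ends is given.
\item[(III)] Both ends are leaves, \(\gamma_i>0\) for \(i\in\mathcal I\), and \((D\val(G^0),D\val(G^1))\) maps \(T(\gamma,s)\) onto \(\R^{2N}\).
\end{enumerate}
The \emph{controls} of an edge are its threat and the controls of its designated leaves.

A \emph{tree} for \(g\) is a finite rooted tree of edges. The game \(g\) is an interior point of the root edge, and every end that is not a designated leaf is an interior point of a child edge. Let \(\Lambda\) be a finite set of nonzero affine functions. The tree \emph{avoids} \(\Lambda\) if no control of any edge is a zero of a member of \(\Lambda\), of the slope of that edge, or of the slope of an ancestor. Let \(\mathcal R\) be the set of \(g\in\BB_2\) that have, for every such \(\Lambda\), a tree avoiding \(\Lambda\).
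\end{definition}

\begin{lemma}[Splitting rules]
\label{lem:rules}
\begin{enumerate}
\item[(a)] Let \(g\) be an interior point of an edge of type I or II with slope \(s\). Suppose that its non-leaf ends have trees avoiding \(\Lambda\cup\{s\}\), and that no member of \(\Lambda\cup\{s\}\) vanishes at its leaf control, if there is one. Then \(g\) has a tree avoiding \(\Lambda\).
\item[(b)] Let \(\mathcal V\subset\BB_2\) be open, and let every game in \(\mathcal V\) have a threat. Suppose that, for every \(\Lambda\), all games in some dense open subset of \(\mathcal V\) have trees avoiding \(\Lambda\). Then \(\mathcal V\subset\mathcal R\).
\end{enumerate}
\end{lemma}
\begin{proof}
For (a), move the threat slightly so that no member of \(\Lambda\cup\{s\}\) vanishes there, and attach the given trees.

For (b), squares of affine functions span the quadratic polynomials, so \(\BB_2\) has a basis \(\gamma^ls_l^2\), \(1\le l\le d\). Let \(g\in\mathcal V\). For each choice of signs, \(t\mapsto g+\sum_l\pm t_l\gamma^ls_l^2\) is an affine isomorphism from \(\R^d\) to \(\BB_2\). Hence there are arbitrarily small \(t\in(0,\infty)^d\) for which all \(2^d\) corners have trees avoiding \(\Lambda\cup\{s_1,\ldots,s_d\}\). A threat of \(g\) remains a threat on the whole box. Apply (a) in the \(d\) directions successively.
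\end{proof}

Let \(g\in\BB_2\) have a regular zero \(a\), and put \(r_k=\nabla_kg_k(a)\). Fix a smooth local right inverse of \(g_{\mathcal I}\) that sends \(0\) to \(a\). For \(c\in(0,\infty)^N\) and small \(\delta\), let \(a_{c,\delta}\) be the image of \(-\delta c\). Define
\begin{equation}
\label{eq:slope}
s_{c,\delta}(w):=\sum_{k\in\mathcal I}\frac{\nabla_kg_k(a_{c,\delta})\cdot(w-a_{c,\delta})_k}{c_k}-2\delta,\qquad
s_c(w):=s_{c,0}(w)=\sum_{k\in\mathcal I}\frac{r_k\cdot(w-a)_k}{c_k}.
\end{equation}

\begin{lemma}
\label{lem:leaf}
Suppose also that \(g\) has a strict equilibrium \(w^*\). If \(\delta>0\) and \(s_{c,\delta}(w^*)\ne0\), then \(g^+:=g+c\,s_{c,\delta}^2/(4\delta)\) has the strict equilibrium \(a_{c,\delta}\), with \(\val(g^+)=0\). Moreover, \(D\val(g^+)\) maps \(T(c,s_{c,\delta})\) onto \(\R^N\).
\end{lemma}
\begin{proof}
Write \(a'=a_{c,\delta}\), \(s=s_{c,\delta}\), and \(r'=(\nabla_kg_k(a'))_k\). Since \(s(a')=-2\delta\) and \(c_i\nabla_is=r_i'\), we have \(g_i^+(a')=0\) and \(\nabla_ig_i^+(a')=0\). Convexity in \(w_i\) is preserved. The matrix of \(g^+\) is \(M+r'(\nabla s)^\top/(4\delta)\). Since \(M^{-1}r'=-2(w^*-a')\), its determinant is \(-s(w^*)\det M/(2\delta)\ne0\).

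Given \(\gamma'\in\R^N\), choose \(s'\) with \(s'(a')=0\) and \(\nabla_is'=-(\gamma_i'/c_i)\nabla_is\). The variation \(\gamma's^2+2css'\) leaves each \(\nabla_ig_i^+(a')\) unchanged. It therefore does not move the equilibrium, and it changes \(\val\) by \(4\delta^2\gamma'\).
\end{proof}

We now show that three open subsets of \(\BB_2\) lie in \(\mathcal R\), each time using the previous one. Let \(\mathcal V_1\) consist of the games that have a strict equilibrium \(w^*\), a regular zero \(a\), and a vector \(c\in(0,\infty)^N\) with the following properties:
\begin{itemize}
\item \(g-cs_c^2\) has a strict equilibrium \(b\), and \(\val(g-cs_c^2)=0\);
\item the map \(c\mapsto\val(g-cs_c^2)\) has an invertible derivative at \(c\);
\item \(s_c(w^*)\ne0\) and \(s_c(b)\ne0\).
\end{itemize}
The set \(\mathcal V_1\) is open by the implicit function theorem.

\begin{lemma}
\label{lem:V1}
Every game in \(\mathcal V_1\) has a threat, and \(\mathcal V_1\subset\mathcal R\).
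\end{lemma}
\begin{proof}
The function \((g_i-c_is_c^2)(\cdot,b_{-i})\) is uniformly convex with minimum \(0\) at \(b_i\), and \(s_c(b)\ne0\). Thus \(b\) is a threat of \(g\).

Fix \(\Lambda\). The games for which no member of \(\Lambda\) vanishes at \(a\) or \(b\) form an open subset of \(\mathcal V_1\). This subset is dense, as one sees by translating the variable \(w\). For such a game, choose \(c_0>0\) with \(g_0(b)<c_0s_c(b)^2\). For small \(\delta>0\), the implicit function theorem gives \(c(\delta)\to c\) with \(\val(g-c(\delta)s^2)=0\), where \(s=s_{c(\delta),\delta}\). Put
\[
G^0=g-(c_0,c(\delta))\,s^2,\qquad G^1=g+(c_0,c(\delta))\,s^2/(4\delta).
\]
For small \(\delta\), both games are leaves. Indeed, Lemma~\ref{lem:leaf} applies to \(G^1\), whose zeroth component at its control is \(g_0(a_{c(\delta),\delta})+c_0\delta<0\). The two controls are close to \(b\) and \(a\), and neither \(s\) nor a member of \(\Lambda\) vanishes at them.

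Consider the variations of \(cs_{c,\delta}^2\) obtained by changing \(c\) at fixed \(\delta\). They lie in the kernel of \(D\val(G^1)\), by Lemma~\ref{lem:leaf}, and \(D\val(G^0)\) maps them onto \(\R^N\). Since \(D\val(G^1)\) is itself onto, the segment from \(G^0\) to \(G^1\) is an edge of type III. It is a tree for \(g\) that avoids \(\Lambda\). Apply Lemma~\ref{lem:rules}(b).
\end{proof}

Let \(\mathcal V_2\) consist of the games in \(\BB_2\) that have a regular zero and a strict equilibrium with \(\val_i(g)>0\) for every \(i\).

\begin{lemma}
\label{lem:V2}
\(\mathcal V_2\subset\mathcal R\).
\end{lemma}
\begin{proof}
The equilibrium \(w^*\) is a threat. Let \(a\) be a regular zero, and put \(y=w^*-a=-\frac12M^{-1}r\), \(\rho_j=r_j\cdot y_j\), and \(L_2=\nabla g_2(a)\). By Lemma~\ref{lem:rules}(b), we may assume that no member of \(\Lambda\) vanishes at \(a\) and that
\begin{equation}
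\label{eq:generic2}
\rho_1\rho_2(\rho_2-2L_2\cdot y)\ne0 .
\end{equation}
Indeed, each factor is a nontrivial polynomial in the gradients at \(a\). For \(\rho_j=-2y_j\cdot(My)_j\), this follows from \(M_{jj}>0\). For the last factor, vary the first block of \(L_2\).

For \(j\in\{1,2\}\), positive numbers \(b=(b_k)_{k\ne j}\), and \(\eta\in\R\), let \(\beta\in\R^N\) have entries \(\beta_j=\eta\) and \(\beta_k=b_k\). Put
\[
\Phi_j(b,\eta):=\beta\Bigl(r_j\cdot(w-a)_j+\eta\sum_{k\ne j}\frac{r_k\cdot(w-a)_k}{b_k}\Bigr)^2 .
\]
For \(\eta>0\), this equals \(cs_c^2\) with \(c=\beta/\eta^2\), and \((b,\eta)\mapsto c\) is a diffeomorphism onto \((0,\infty)^N\). Subtracting \(\Phi_j\) changes neither the values nor the gradients at \(a\). Subtracting \(\Phi_j(b,0)\) changes no function \(\nabla_ig_i\). It therefore keeps \(w^*\) and \(M\), keeps \(\val_j\), and lowers \(\val_i\) by \(b_i\rho_j^2\) for \(i\ne j\).

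Choose \(b^1\) so that subtracting \(\Phi_1(b^1,0)\) makes \(\val_2\) zero and leaves the other values positive. Then choose \(b^2\) so that the game \(G=g-\Phi_1(b^1,\eta_1)-\Phi_2(b^2,\eta_2)\) has \(\val(G)=0\) at \(\eta_1=\eta_2=0\). There, the derivative of \(\val(G)\) in the \(N\) variables \((b^1_2,b^2)\) is invertible. We can thus maintain \(\val(G)=0\) for small \(\eta_1,\eta_2>0\).

We also need the derivative in \((b^2,\eta_2)\) to be invertible. At \(\eta_1=\eta_2=0\), differentiating the stationarity conditions gives \(\partial_{\eta_2}w^*=\rho_2M^{-1}r=-2\rho_2y\). The quadratic function \(G_2\) vanishes at \(a\) and at \(w^*\), so \(\nabla G_2(w^*)\cdot y=-L_2\cdot y\). Hence
\[
\partial_{\eta_2}\val_2(G)=-\rho_2^2+2\rho_2L_2\cdot y\ne0
\]
by~\eqref{eq:generic2}. Also, \(\partial\val(G)/\partial b^2_i\) is \(-\rho_2^2\) times the \(i\)-th unit vector for \(i\ne2\). This proves invertibility, which persists for small \(\eta_1,\eta_2\). The affine function squared in \(\Phi_j\) is close to \(\rho_j\ne0\) near \(w^*\). It follows that \(g-\Phi_1(b^1,\eta_1)\in\mathcal V_1\).

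Write \(\Phi_1(b^1,\eta_1)=cs_c^2\); then \(s_c(w^*)\ne0\). For small \(\delta>0\), the game \(g-cs_{c,\delta}^2\) still belongs to \(\mathcal V_1\), and \(g+cs_{c,\delta}^2/(4\delta)\) is a leaf by Lemma~\ref{lem:leaf}. A threat of the first game is a threat of the second, because \(c>0\). The two games bound an edge of type II, and Lemmas~\ref{lem:rules}(a) and~\ref{lem:V1} complete the proof.
\end{proof}

Let \(\mathcal V_3\) consist of the games in \(\BB_2\) that have a regular zero and satisfy \(Q_i:=\frac12\nabla^2g_i>0\) for every \(i\in\mathcal I\). Any finite family of games with positive definite \(Q_i\) has a common threat: take a point all of whose blocks are large.

\begin{lemma}
\label{lem:V3}
\(\mathcal V_3\subset\mathcal R\).
\end{lemma}
\begin{proof}
At a given point, put \(L_k=\nabla g_k\) and \(r_k=\nabla_kg_k\). Let \(q_k\in\R^m\) have \(k\)-th block \(M_{kk}^{-1}r_k\) and no other nonzero block. Put \(d_k=Q_kq_k\) and \(\omega_k=q_k\cdot d_k\). The \(k\)-th block of \(d_k\) is \(r_k\). For a dense set of \(g\in\mathcal V_3\), the following conditions hold at a regular zero \(a\), and therefore near \(a\):
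\begin{enumerate}
\item[(i)] \(M\) is invertible, and each \(Mq_k\) has a nonzero block other than the \(k\)-th;
\item[(ii)] for \(0\le j\le N\), the vectors \(L_1-d_1,\ldots,L_j-d_j,L_{j+1},\ldots,L_N\) are independent.
\end{enumerate}
To obtain (i), perturb the Hessians and the \(r_k\). Condition (ii) is then polynomial in the remaining blocks of the \(L_i\). It holds when each \(L_i\) has a sufficiently large entry in block \(i+1\) modulo \(N\), and hence holds generically.

Fix such a game. For small \(t\in[0,\infty)^N\) and \(\eta\ge0\), choose \(\bar w=\bar w(t,\eta)\) near \(a\), smoothly, with \(g_k(\bar w)=\eta-t_k/4\) for \(k\in\mathcal I\). Evaluate the quantities above at \(\bar w\). With \(\mathbf e_k\) the unit vectors of \(\R^N\), define
\[
s_k(w)=d_k\cdot(w-\bar w)-\frac{t_k}2,\qquad g^{(j)}=g+\sum_{k\le j}\frac{s_k^2}{t_k}\,\mathbf e_k,\qquad \check g^{(j)}=g^{(j-1)}-\beta_js_j^2\,\mathbf e_j,
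\]
where \(0<\beta_j<1/\omega_j\). All these games have positive definite Hessians in the components \(i\in\mathcal I\), since \(d_j^\top Q_j^{-1}d_j=\omega_j\). The game \(g^{(j-1)}\) lies strictly between \(\check g^{(j)}\) and \(g^{(j)}\). For \(k\le j\),
\begin{equation}
\label{eq:stiff}
g_k^{(j)}(\bar w)=\eta,\qquad \nabla g_k^{(j)}(\bar w)=L_k-d_k,\qquad \nabla_kg_k^{(j)}(\bar w)=0 .
\end{equation}

We choose \(\beta_1,t_1,\beta_2,t_2,\ldots\) in this order so that every \(\check g^{(j)}\) lies in \(\mathcal V_2\). Suppose that \(t_1,\ldots,t_{j-1}>0\) are fixed, and first set \(t_j=\cdots=t_N=\eta=0\). By~\eqref{eq:stiff} and (ii), \(\bar w\) is a regular zero of \(\check g^{(j)}\). The matrix of this game is \(\Gamma M\), where \(\Gamma\) is block diagonal with
\[
\Gamma_k=I+t_k^{-1}r_kr_k^\top M_{kk}^{-1}\quad(k<j),\qquad \Gamma_j=I-\beta_jr_jr_j^\top M_{jj}^{-1},\qquad \Gamma_k=I\quad(k>j).
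\]
These blocks are invertible, and \(\Gamma_jr_j=(1-\beta_j\omega_j)r_j\). Hence the equilibrium of \(\check g^{(j)}\) equals \(-z/(2(1-\beta_j\omega_j))\) plus a vector independent of \(\beta_j\). Here \(Mz\) has \(j\)-th block \(r_j\ne0\) and no other nonzero block.

For \(i\ne j\), the Hessian of \(\check g_i^{(j)}\) is at least \(2Q_i>0\). For \(i=j\), it is at least \(2(Q_j-d_jd_j^\top/\omega_j)\), which is positive semidefinite with kernel \(\R q_j\). By (i), \(z\notin\R q_j\). Thus all components of \(\val(\check g^{(j)})\) tend to \(+\infty\) as \(\beta_j\uparrow1/\omega_j\). Fix \(\beta_j\) with \(\check g^{(j)}\in\mathcal V_2\). Since \(\mathcal V_2\) is open, this remains true for all sufficiently small \(t_j,\ldots,t_N,\eta\). Fix a small \(t_j>0\), compatible with the earlier requirements, and continue.

At \(\eta=0\), the point \(\bar w\) is a regular zero of \(g^{(N)}\). For small \(\eta>0\), this game still has a regular zero, and by~\eqref{eq:stiff} it has a strict equilibrium with all values equal to \(\eta\). Hence \(g^{(N)}\in\mathcal V_2\).

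We have obtained a chain of \(N\) edges of type I whose \(N+1\) free ends lie in \(\mathcal V_2\). This remains true after adding any small element of \(\BB_2\) to the whole chain. By Lemmas~\ref{lem:rules}(a) and~\ref{lem:V2}, \(\mathcal R\) contains a dense open subset of \(\mathcal V_3\). Apply Lemma~\ref{lem:rules}(b).
\end{proof}

\begin{lemma}
\label{lem:hull}
Let \(g\in\BB_2\) have \(Q_i>0\) for \(i\in\mathcal I\), and let \(Q_1w,\ldots,Q_Nw\) be independent for some \(w\). Suppose that \(g_{\mathcal I}\) has mean zero on a ball on which \(g_0<0\). Then \(g\in\mathcal R\), and its trees can be chosen with a root of type I.
\end{lemma}
\begin{proof}
Some maximal minor of \(Dg_{\mathcal I}\) has a nonzero leading homogeneous part, so \(Dg_{\mathcal I}\) has rank \(N\) almost everywhere. The mean of a random vector belongs to the convex hull of any Borel set that carries its law. Hence \(0\) is a convex combination of finitely many vectors \(g_{\mathcal I}(w^j)\), where the \(w^j\) are full-rank points of the ball.

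The game \(g\) is the same convex combination of the games \(g-g_{\mathcal I}(w^j)\in\mathcal V_3\). These differ by constants, so they can be joined by edges of type I with slope \(1\). Apply Lemmas~\ref{lem:rules}(a) and~\ref{lem:V3}. If necessary, add a root with \(\gamma=0\) and \(s=1\).
\end{proof}

\subsection{Iterative construction of the value functions}
\label{subsec:iteration}
In this subsection and the next, Assumptions~\ref{ass:stab}--\ref{ass:full} hold. Fix \(K\in\mathcal G\) satisfying the rank condition of Assumption~\ref{ass:full}, and a small \(\varepsilon>0\).

\paragraph{Coordinates.}
Choose \(\zeta\perp\ran D+\mathcal J\) with \(D^\top C^\top\zeta\ne0\). Take \(\zeta\cdot Cx\) as the first state coordinate, and choose the other coordinates generically. Then every row of \(D\) is nonzero. Put \(Z:=\{x:x_1=0\}\), where \(x_1\) is the first coordinate. For \(x\notin Z\), the vector \(Cx\) and the columns of \(D\) are independent modulo \(\mathcal J\). Consequently,
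\begin{equation}
\label{eq:realize}
\text{for }x\notin Z,\text{ every affine function on }\R^m\text{ equals }w\mapsto\xi\cdot\sigma(\hat x,w)\text{ for some }\xi\in\mathcal J^\perp .
\end{equation}

\paragraph{The initial value functions.}
Put \(\ell_0(x,u):=|u-Kx|^2-\varepsilon|x|^2\). For a smooth \(V=(V_0,\ldots,V_N)\) with bounded Hessian and \(x\ne0\), define
\[
g_i^V(x)(w):=|x|^{-2}\bigl[\ell_i(x,|x|w)+\mathcal A^{|x|w}V_i(x)\bigr],\qquad 0\le i\le N .
\]
For small \(\tau>0\), the linear equations
\[
\mathcal L_K(\bar P_i)+W_i(K)+\tau\tr\bigl(Q_i(\bar P_i)\bigr)I=0,\qquad i\in\mathcal I,
\]
have solutions that tend to \(P_i(K)\) as \(\tau\to0\). Fix \(\tau<\varepsilon/(m+2)\) so small that \(\bar P_i>0\), \(\|\bar P_i-P_i(K)\|\le\varepsilon\), and the rank condition persists. Put \(V^0_0=0\), \(V_i^0(x)=x^\top\bar P_ix\), and \(g^0=g^{V^0}\).

The game \(g^0(x)\in\BB_2\) depends only on \(\hat x\). For \(i\in\mathcal I\), its \(i\)-th component has Hessian \(2Q_i(\bar P_i)\) and takes the value \(-\tau\tr Q_i(\bar P_i)\) at \(K\hat x\). The uniform distribution on the ball with center \(K\hat x\) and radius \(\sqrt{(m+2)\tau}\) has covariance \(\tau I\). Therefore Lemma~\ref{lem:hull} applies. For each unit vector \(x\), choose a tree for \(g^0(x)\), with a root of type I, that avoids the \(n\) coordinates of \(\sigma(x,\cdot)\).

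\paragraph{Copies of edges.}
For an edge \(\fe\) of one of these trees, let \(U(\fe)\) be the union of small closed balls around the controls of \(\fe\) and of its descendants, with one radius for the whole tree. We take this radius so small that the slope of \(\fe\) has no zero on \(U(\fe)\), and no coordinate of \(\sigma(x,\cdot)\) has a zero on these sets.

A \emph{copy} of \(\fe\) is an edge \(\fc=(G,\gamma,s)\), with \(G\in\BB\), whose data are at distance less than \(\eta_\fe\) from those of \(\fe\). It is required to have the same type and the same threat. We choose \(\eta_\fe>0\) so small that, within this distance, all conditions in Definition~\ref{def:edge} are automatic except \(\val=0\) at the leaves. We also require that the leaf controls of copies lie in \(U(\fe)\) and are Lipschitz functions of the data, and that the slopes of copies are bounded away from zero on \(U(\fe)\). For \(I\subset(0,1)\), define
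\[
\mathcal O(\fc,I,\eta):=\bigl\{\widetilde G^\theta:\ \theta\in I,\ (\widetilde G,\widetilde\gamma,\widetilde s)\text{ is a copy at distance less than }\eta\text{ from }\fc\bigr\}.
\]

\begin{lemma}
\label{lem:open}
The set \(\mathcal O(\fc,I,\eta)\) is open in \(\BB\).
\end{lemma}
\begin{proof}
Let \(g\) be close to \(\widetilde G^\theta\). We seek \((\gamma,s)\) near \((\widetilde\gamma,\widetilde s)\) such that \(\val(g-\theta\gamma s^2)=0\) if the lower end is a leaf, and \(\val(g+(1-\theta)\gamma s^2)=0\) if the upper end is a leaf. Since \(0<\theta<1\), Definition~\ref{def:edge} says that the derivative of these equations in \((\gamma,s)\) is onto. The implicit function theorem gives a solution.
\end{proof}

Choosing the radii \(\eta_\fe\) from the bottom of the tree upward, we can therefore arrange that every non-leaf end of a copy has a neighborhood consisting of interior points of copies of the child edge.

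By compactness, the unit sphere is covered by finitely many open caps, each with one of the trees, and there are \(\tau_0,c_*>0\) with the following property. If \(\hat x\) lies in a cap, every game within \(\tau_0\) of \(g^0(x)\) is an interior point of a copy of its root, and
\begin{equation}
\label{eq:coord}
\text{every coordinate of }\sigma(\hat x,w)\text{ has modulus at least }c_*\text{ for }w\in U(\text{root}).
\end{equation}
Only these finitely many trees are used from now on. Let \(C_*\) bound \(|w|\) on all sets \(U(\fe)\), and let \(d_*\) bound the number of edges on a branch.

Tile \(\R^n\setminus Z\) by closed dyadic cubes \(\mathcal C_1,\mathcal C_2,\ldots\), locally finitely in \(\R^n\setminus Z\). We choose them so small that each lies in the cone over one cap and \(|x|\) varies by at most a factor of two on it. Each cube receives the tree of such a cap. A point outside \(Z\) receives the tree of the first cube containing it. A point \(x\in Z\setminus\{0\}\) receives the tree of the first cap containing \(\hat x\).

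\begin{lemma}[Oscillations]
\label{lem:osc}
Let \(\chi\in C_c^\infty(\R^n\setminus\{0\})\) and \(\xi\in\mathcal J^\perp\). Let \(f\) be smooth and \(1\)-periodic with mean \(\bar f\), and let \(\psi\) be periodic with \(\psi''=2(f-\bar f)\). Put \(\varphi_\nu(x)=\nu^{-2}\chi(x)\psi(\nu\xi\cdot x)\). Then
\begin{equation}
\label{eq:osc}
|x|^{-2}\mathcal A^{|x|w}\varphi_\nu(x)=\chi(x)\bigl(f(\nu\xi\cdot x)-\bar f\bigr)\bigl(\xi\cdot\sigma(\hat x,w)\bigr)^2+o(1)
\end{equation}
in \(\BB_0\) as \(\nu\to\infty\), uniformly in \(x\ne0\). The left side is a continuous \(\BB_0\)-valued function of \(x\ne0\).
\end{lemma}
\begin{proof}
We have \(\varphi_\nu=O(\nu^{-2})\), \(\nabla\varphi_\nu=O(\nu^{-1})\), and \(\nabla^2\varphi_\nu=\chi\psi''\xi\xi^\top+O(\nu^{-1})\). This accounts for the drift and diffusion terms, which are supported in \(\operatorname{supp}\chi\).

Let \(j(x,u)\) be the jump term. Since \(\xi^\top F(e)=0\), we have \(|\nabla^2\varphi_\nu F(e)|\le C\nu^{-1}|F(e)|\). Hence \(\nabla_u^2j=O(\nu^{-1})\) and \(\nabla_uj(x,0)=O(\nu^{-1}|x|)\). The integrand of \(j(x,0)\) is bounded by
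\[
C|x|^2\min\bigl\{|E(e)|^2,\ \nu^{-1}(|E(e)|+|E(e)|^2)\bigr\}.
\]
For \(x\) away from the origin, the second bound follows from the gradient estimate. Near the origin, it follows from \(|\varphi_\nu(y)|\le C\nu^{-2}|y-x|^2\). Dominated convergence gives \(\sup_x|x|^{-2}|j(x,0)|\to0\), which proves~\eqref{eq:osc}.

For fixed \(e\), the function \(\nabla^2\varphi_\nu(x+E(e)x+|x|F(e)w)\) is continuous in \(x\ne0\) uniformly in \(w\), because \(\varphi_\nu\) has compact support. Continuity in \(\BB_0\) follows by dominated convergence.
\end{proof}

Let \(\mathcal P_k\) be the class of plays with \(|X_0|\le k\) and \(|u|\le C_*|X|\) a.e. On this class, \(\E\sup_{t\le k}|X_t|^2\) is bounded.

\begin{lemma}[Occupation times]
\label{lem:occupation}
Uniformly over \(\mathcal P_k\), for \(b\in\R\) and \(\rho>0\),
\begin{equation}
\label{eq:slab}
\E\int_0^k\one_{\{|\xi\cdot X_t-b|\le\rho\}}\bigl(\xi\cdot\sigma(X_t,u_t)\bigr)^2\dd t\le C(k,\xi)\,\rho\qquad(\xi\in\R^n).
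\end{equation}
For \(\chi,\xi,f\) as in Lemma~\ref{lem:osc}, again uniformly over \(\mathcal P_k\),
\begin{equation}
\label{eq:average}
\E\int_0^k\chi(X_t)\bigl(f(\nu\xi\cdot X_t)-\bar f\bigr)\bigl(\xi\cdot\sigma(X_t,u_t)\bigr)^2\dd t\longrightarrow0\qquad(\nu\to\infty).
\end{equation}
\end{lemma}
\begin{proof}
Choose a smooth convex function \(h\) with bounded second derivative, \(h''\ge2\) on \([b-\rho,b+\rho]\), and \(|h'|\le4\rho\). Apply It\^o's formula to \(h(\xi\cdot X)\). The jump term is nonnegative, and the boundary and drift terms are \(O(\rho)\). This gives~\eqref{eq:slab}. For~\eqref{eq:average}, apply It\^o's formula to \(\varphi_\nu(X)\) and use~\eqref{eq:osc}.
\end{proof}

At stage \(k\), the cubes \(\mathcal C_1,\ldots,\mathcal C_k\) are called \emph{active}. They will be divided into finitely many closed convex polytopes with nonempty, disjoint interiors, called \emph{pieces}. Each division refines the previous one.

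Each piece \(S\) carries a \emph{label} \((\fe_S,\fc_S,I_S)\), consisting of an edge of the tree of its cube, a copy of that edge, and a set \(I_S\subset(0,1)\). Some pieces are marked as \emph{settled} at a leaf of \(\fe_S\). For these, \(I_S\) is a single point within \(2^{-k}\) of the corresponding end of \([0,1]\).

The \emph{parent} of a piece is the piece of the previous stage that contains it. For pieces of a newly active cube, the parent is that cube, regarded as unsettled and carrying the root. A piece is \emph{good} in either of two cases:
\begin{itemize}
\item its parent is settled, and it is settled at the same leaf of the same edge;
\item its parent is unsettled, and it is settled or carries a child of the parent's edge.
\end{itemize}
All other pieces are \emph{bad}.

\begin{lemma}[The iteration]
\label{lem:iteration}
There are functions \(V^k\), with \(V^k-V^0\) smooth and compactly supported, and labelled pieces, such that the following hold for \(g^k:=g^{V^k}\) and all \(k\ge1\).
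\begin{enumerate}
\item[(i)] \(|V^k-V^{k-1}|\le2^{-k}\varepsilon|x|^2\) and \(|\nabla V^k-\nabla V^{k-1}|\le2^{-k}|x|\). Outside the interiors of the active cubes, \(\|g^k(x)-g^0(x)\|\le(1-2^{-k})\tau_0\).
\item[(ii)] For every piece \(S\), we have \(g^k(S)\subset\mathcal O(\fc_S,I_S,2^{-k})\). Every facet normal \(\xi\) of \(S\) satisfies \(\xi\cdot\sigma(\hat x,w)\ne0\) on \(S\times U(\fe_S)\).
\item[(iii)] A piece carries the edge of its parent or a child of that edge. In the first case, unless the cube is newly active, the two copies are at distance at most \(2^{1-k}\).
\item[(iv)] Let \(\Sigma_k\) be the union of the sets \(S\times U(\fe_S)\) over the bad pieces of stage \(k\). With \(C\) independent of \(k\), every play in \(\mathcal P_k\) satisfies
\begin{equation}
\label{eq:bad}
\E\int_0^k\one_{\{X_t\ne0,\ (X_t,\,u_t/|X_t|)\in\Sigma_k\}}\,\dd t\le Ck2^{-k}.
\end{equation}
\end{enumerate}
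\end{lemma}
\begin{proof}
Suppose that stage \(k\ge0\) has been constructed. Add \(\mathcal C_{k+1}\) as an unsettled piece carrying its root. By (i), each \(g^k(x)\) on this cube is an interior point of a copy of the root. Its facets satisfy (ii) by~\eqref{eq:coord}.

\textbf{Local data.} Let \(S\) be a piece and \(x_0\in S\). Write \(g^k(x_0)=G^\theta\) on a copy \(\fc=(G,\gamma,s)\) of \(\fe_S\). Unless \(S\) is the new cube, we take \(\theta\in I_S\) and \(\fc\) within \(2^{-k}\) of \(\fc_S\). Choose \(0<\delta<\min\{\theta,1-\theta,2^{-k-1}\}\). We take \(\delta\) so small that \(G^\delta\) is an interior point of a copy of the child edge if the lower end is not a leaf, and likewise for \(G^{1-\delta}\). Define three labels.
\begin{itemize}
\item The \emph{middle label} is \((\fe_S,\fc,[\delta,1-\delta])\).
\item If the lower end is a leaf, the \emph{lower label} is \((\fe_S,\fc,\{\delta\})\), marked as settled. Otherwise it consists of the child edge, the copy just mentioned, and the position of \(G^\delta\) on that copy.
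\item The \emph{upper label} is defined in the same way from \(G^{1-\delta}\).
\end{itemize}
By Lemma~\ref{lem:open}, there is \(\tau'>0\) such that the sets \(\mathcal O(\cdot,\cdot,2^{-k-1})\) of these labels contain the \(3\tau'\)-neighborhoods of \(\{G^t:\delta\le t\le1-\delta\}\), of \(G^\delta\), and of \(G^{1-\delta}\), respectively.

By~\eqref{eq:realize}, choose \(\xi\in\mathcal J^\perp\) with \(\xi\cdot\sigma(\hat x_0,\cdot)=s\). For \(x\) near \(x_0\),
\begin{equation}
\label{eq:local}
\|g^k(x)-G^\theta\|<\tau',\qquad \|\gamma(\xi\cdot\sigma(\hat x,\cdot))^2-\gamma s^2\|<\tau' .
\end{equation}
We may also require, with a constant \(C_1\) depending only on the trees,
\begin{equation}
\label{eq:ratio}
|\xi\cdot\sigma(\hat x,w)|\ge C_1^{-1}\ \ (w\in U(\fe_S)),\qquad |\xi\cdot\sigma(\hat x,w)|\le C_1\ \ (|w|\le C_*).
\end{equation}
By compactness, coordinate hyperplanes cut \(S\) into finitely many polytopes \(S'\), on each of which~\eqref{eq:local} and~\eqref{eq:ratio} hold for one set of local data.

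\textbf{Perturbation.} On each \(S'\), choose a smooth \(1\)-periodic function \(\vartheta\) with values in \([\delta,1-\delta]\) and mean \(\theta\). We require it to equal \(\delta\) on one closed arc and \(1-\delta\) on another, the remaining \emph{transition arcs} having total length at most \(2^{-k}\).

The \emph{core} of \(S'\) is obtained by moving each facet inward by a small distance \(\rho\). Choose a smooth function \(0\le\chi\le1\), supported in the interior of \(S'\) and equal to \(1\) on the core. Let \(\varphi_\nu\) be given by Lemma~\ref{lem:osc} with \(f=\vartheta\). Define \(V^{k+1}\) by adding the finitely many functions \(\gamma\varphi_\nu\) to \(V^k\).

For large \(\nu\), Lemma~\ref{lem:osc} gives (i). Together with~\eqref{eq:local}, it also gives
\[
\bigl\|g^{k+1}(x)-G^{\theta+\chi(x)(\vartheta(\nu\xi\cdot x)-\theta)}\bigr\|<3\tau',\qquad x\in S'.
\]
Cut \(S'\) along the facet hyperplanes of the core, and along the hyperplanes on which \(\nu\xi\cdot x\) is an endpoint of an arc. Give the lower or upper label to the pieces of the core that correspond to the two constant arcs. Give the middle label to all other pieces. Then (ii) and (iii) hold, because the sets \(U\) decrease along a branch and all new normals are old normals, coordinate directions, or \(\xi\).

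\textbf{Bad pieces.} By (ii),~\eqref{eq:coord} and~\eqref{eq:slab}, we can fix \(\rho\), before \(\nu\), so that all pieces outside the cores together contribute at most \(2^{-k}\) to~\eqref{eq:bad} at stage \(k+1\).

Inside a core, a bad piece corresponds to a transition arc or, if \(S\) was settled, to the arc of the opposite end. In the latter case \(\theta\) is within \(2^{-k}\) of the settled end, so that arc has length at most \(2\cdot2^{-k}\). Choose a smooth periodic \(f\ge0\) with \(f\ge1\) on the closures of these arcs and \(\bar f\le4\cdot2^{-k}\). By~\eqref{eq:average} and~\eqref{eq:ratio}, the contribution of this core is at most
\[
16C_1^4\,2^{-k}\ \E\int_0^{k+1}\chi(X_t)\,\dd t+o(1)\qquad(\nu\to\infty),
\]
uniformly over \(\mathcal P_{k+1}\). Here we used that \(|x|\) varies by at most a factor of two on a cube. The finitely many cutoffs have disjoint supports. Summing and taking \(\nu\) large proves (iv).
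\end{proof}

\subsection{The folk theorem and its consequences}
\label{subsec:folk}
Assign each \(x\notin Z\) to the first cube containing it. Once that cube is active, assign \(x\) to a nested sequence of pieces, breaking ties by a fixed enumeration. Define \(w^k(x)\) for \(x\ne0\) as follows.
\begin{itemize}
\item If the stage-\(k\) piece \(S\) of \(x\) is settled, take the control of the corresponding leaf of \(\fc_S\).
\item If \(S\) is unsettled, take the threat of \(\fe_S\) in types I and II, and the control of the lower leaf of \(\fc_S\) in type III.
\item If \(x\) is in no active cube, take the threat of the root of its tree.
\end{itemize}
By the definition of good pieces and Lemma~\ref{lem:iteration}(iii), if the pieces of \(x\) at stages \(j+1,\ldots,k\) are good and \(k\ge j+d_*\), then \(x\) is settled at the same leaf from stage \(j+d_*\) to stage \(k\), and
\begin{equation}
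\label{eq:cauchy}
|w^k(x)-w^{j+d_*}(x)|\le C2^{-j}.
\end{equation}

Let \(\mathcal B\) be the set of points whose pieces are bad at infinitely many stages. For \(x\notin\mathcal B\cup\{0\}\), put \(w(x):=\lim_kw^k(x)\). For \(x\in\mathcal B\), the edge of \(x\) is eventually constant, and its copies form a Cauchy sequence. Let \(w(x)\) be the threat of this edge in types I and II, and the limit of the lower leaf controls in type III. Define the Borel feedback
\begin{equation}
\label{eq:feedback}
\kappa(x):=|x|\,w(x)\quad(x\ne0),\qquad \kappa(0):=0 .
\end{equation}
Then \(|\kappa(x)|\le C_*|x|\). If \(S\) is the stage-\(j\) piece of \(x\), then \(w(x)\) and all \(w^k(x)\) with \(k\ge j\) belong to \(U(\fe_S)\). Write \(\mathcal H_i^k(x,u)=\ell_i(x,u)+\mathcal A^uV_i^k(x)\) for \(0\le i\le N\).

\begin{lemma}[Incentives]
\label{lem:incentives}
We have \(|\mathcal H_i^k(x,u)|\le C(|x|^2+|u|^2)\) uniformly in \(k\). Conditions (a) and (b) of Lemma~\ref{lem:verify} hold. Moreover, \(\limsup_k\mathcal H_0^k(X,\kappa(X))\le0\) a.e.\ along every play that follows \(\kappa\).
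\end{lemma}
\begin{proof}
Each \(g^k(x)\) lies on a copy of one of finitely many edges. This gives the bound for \(x\ne0\), and continuity extends it to \(x=0\).

Let \(x\notin\mathcal B\cup Z\). Then \(g^k(x)\) is eventually within \(C2^{-k}\) of a leaf whose control \(w^k(x)\) tends to \(w(x)\). This proves (a) at \(x\). It also gives \(\mathcal H_i^k(x,\kappa(x))\to0\) for \(i\in\mathcal I\) and \(\limsup_k\mathcal H_0^k(x,\kappa(x))\le0\).

Suppose that \(x\in Z\setminus\{0\}\), or that \(x\in\mathcal B\) with a final edge of type I or II. Then \(w(x)\) is a threat of \(g^k(x)\) for large \(k\), which gives (a). Suppose instead that the final edge has type III. Since \(\gamma_i>0\), the function \(g_i^k(x)\) dominates the \(i\)-th component of a lower leaf whose control tends to \(w(x)\). Again (a) follows. At the origin, \(\mathcal H_i^k(0,0)=0\). Letting \(x\to0\) within \(Z\setminus\{0\}\), for fixed \(k\), gives \(\mathcal H_i^k(0,(u_i,0))\ge0\).

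It remains to show that a play following \(\kappa\) spends zero time in \(\mathcal B\cup(Z\setminus\{0\})\). For every \(j\), the graph of \(w\) over \(\mathcal B\) lies in \(\bigcup_{k\ge j}\Sigma_k\), and the bounds~\eqref{eq:bad} are summable. This treats \(\mathcal B\). For \(Z\setminus\{0\}\), use~\eqref{eq:coord} and let \(\rho\to0\) in~\eqref{eq:slab}.
\end{proof}

The next proof follows the compactness approach to equations with measurable coefficients~\cite{krylov1980}. Lemma~\ref{lem:occupation} and~\eqref{eq:bad} take the place of ellipticity.

\begin{lemma}[Existence of a play]
\label{lem:existence}
From every \(x\in\R^n\), some play follows \(\kappa\).
\end{lemma}
\begin{proof}
\textbf{Approximation.} Fix \(k\) and a time grid of mesh \(h\). Let \(Y_t\) be the state at the last grid time strictly before \(t\). Use the control \(u_t=|X_{t-}|\,w^k(Y_t)\), with \(w^k(0):=0\). On each grid interval the equation is Lipschitz, so this defines a play. It satisfies \(|u|\le C_*|X|\) a.e., and \(\E|X_t-Y_t|^2\le C_Th\) for \(t\le T\). Write \(\mu\) for \(\dd t\otimes\mathbb P\) on \([0,T]\times\Omega\).

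We claim that, as \(h\to0\),
\begin{equation}
\label{eq:mismatch}
\mu\{X\text{ lies in an active cube and }w^k(Y)\ne w^k(X)\}\longrightarrow0 .
\end{equation}
Suppose that this event occurs and \(|X-Y|<\rho\). If \(Y\) is assigned to a piece, then \(X\) is within \(\rho\) of a facet of that piece. Otherwise \(X\) is within \(\rho\) of a facet of an active cube. In both cases, for small \(\rho\), the normal \(\xi\) of this facet has \(|\xi\cdot\sigma(X,u)|\) bounded below, by Lemma~\ref{lem:iteration}(ii) or~\eqref{eq:coord}. There are finitely many facets, so~\eqref{eq:slab} bounds the measure by \(O(\rho)\). This proves~\eqref{eq:mismatch}.

Choose \(h_k\le1/k\) so that the measure in~\eqref{eq:mismatch} is at most \(1/k\) for \(T=k\). Denote the resulting play by \((X^k,u^k)\).

\textbf{Compactness.} Equation~\eqref{eq:sde} reads \(\dd X_t=\dd\Xi_t\,(X_{t-}^\top,u_t^\top)^\top\), where
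\[
\Xi_t=[A\ B]\,t+[C\ D]\,W_t+\int_0^t\!\!\int[E(e)\ F(e)]\,\widetilde\Pi(\dd s,\dd e)
\]
is a square-integrable L\'evy process. Let \(L\) be a real L\'evy process with jump measure \(\Pi\). The linear growth of the controls gives Aldous's tightness condition~\cite{aldous1978} for \(X^k\).

By Skorokhod's representation theorem, we may assume that a subsequence of copies \((X^k,W^k,L^k,\Xi^k)\) converges almost surely to \((X,W,L,\Xi)\) in the product of Skorokhod spaces. The law of the noise is unchanged. Its increments are independent of the joint past, since this property passes to the limit. In particular, \(X^k\to X\) holds \(\mu\)-a.e.

\textbf{Convergence of the controls.} By~\eqref{eq:coord} and~\eqref{eq:slab}, for each \(r>0\),
\[
\limsup_k\mu\{r<|X^k|<1/r,\ \operatorname{dist}(X^k,Z)<\rho\}\le C_r\rho .
\]
Fatou's lemma gives \(\mu\{X\in Z\setminus\{0\}\}=0\).

Let \(S\) be a piece, and take a later stage \(j\) whose active cubes cover a neighborhood of \(S\). A point within \(\rho\) of \(\partial S\) is within \(\rho\) of the boundary of its own stage-\(j\) piece \(S'\). At that point \(w^k\) belongs to \(U(\fe_{S'})\) for \(k\ge j\). Lemma~\ref{lem:iteration}(ii),~\eqref{eq:slab},~\eqref{eq:mismatch} and Fatou's lemma give \(\mu\{X\in\partial S\}=0\).

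Thus, almost everywhere on \(\{X\ne0\}\) and for each fixed stage at which the cube of \(X\) is active, \(X^k\) and \(X\) eventually lie in the interior of the same piece. By~\eqref{eq:bad} and~\eqref{eq:mismatch}, for \(k>j\ge\max\{T,|x|\}\),
\[
\mu\{\text{the piece of }X^k\text{ is bad at some stage }i\in(j,k]\}\le\frac1k+C\sum_{i>j}i2^{-i}.
\]
Passing to the limit for finitely many stages at a time shows that \(\mu\{X\in\mathcal B\}=0\).

Now fix a cube \(\mathcal C_l\) and \(j\ge l\), and restrict attention to \(\{X\in\mathcal C_l\}\). Outside the displayed event,~\eqref{eq:cauchy} compares \(w^k(X^k)\) with \(w^{j+d_*}(X^k)\), which eventually equals \(w^{j+d_*}(X)\). Letting \(k\to\infty\) and then \(j\to\infty\), we obtain \(u^k\to\kappa(X)\) in \(\mu\)-measure on this set. On \(\{X=0\}\), the same conclusion follows from \(|u^k|\le C_*|X^k|\).

\textbf{The limit equation.} Almost surely, the paths \(X^k\) are bounded on \([0,T]\) uniformly in \(k\). Hence \((X^k,u^k)\to(X,\kappa(X))\) in \(L^2(0,T)\), in probability.

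On a fixed time grid, replace each integrand by its average over the preceding interval. The resulting integrals against \(\Xi^k\) are finite sums and converge in probability as \(k\to\infty\). The replacement errors tend to zero in \(L^2(0,T)\), in probability and uniformly in \(k\), as the mesh tends to zero. By It\^o's isometry and stopping, so do their integrals. Therefore \(X\) solves~\eqref{eq:sde} with \(u_t=\kappa(X_{t-})\), first for almost every time and then for all times by right continuity.
\end{proof}

We can now state the main result.

\begin{theorem}[Folk theorem]
\label{thm:folk}
Suppose Assumptions~\ref{ass:stab}--\ref{ass:full} hold. For every \(K\in\mathcal G\) and \(\varepsilon>0\), there is a feedback Nash equilibrium \(\kappa\) in the sense of Definition~\ref{def:nash}, with a value \(V\) of class \(C^1\), such that:
\begin{enumerate}
\item[(i)] for some \(C,\alpha>0\), we have \(|\kappa(x)|\le C|x|\), and every play from \(x\) that follows \(\kappa\) satisfies \(\E|X_t|^2\le Ce^{-\alpha t}|x|^2\);
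\item[(ii)] \(|V_i(x)-x^\top P_i(K)x|\le\varepsilon|x|^2\) for all \(x\in\R^n\) and \(i\in\mathcal I\);
\item[(iii)] every play from \(x\) that follows \(\kappa\) satisfies \(\E\int_0^\infty|\kappa(X_t)-KX_t|^2\dd t\le\varepsilon|x|^2\).
\end{enumerate}
\end{theorem}
\begin{proof}
First suppose that \(K\) satisfies the rank condition, and use the preceding construction. By Lemma~\ref{lem:iteration}(i), \(V^k\) converges locally in \(C^1\) to a function \(V\).
\begin{enumerate}
\item[(i)] For small \(\varepsilon\) and \(i\in\mathcal I\), the functions \(V_i^k\) are uniformly comparable to \(|x|^2\). Lemmas~\ref{lem:incentives} and~\ref{lem:existence} supply the remaining hypotheses of Lemma~\ref{lem:verify}. Hence~\eqref{eq:feedback} is an equilibrium with value \((V_i)_{i\in\mathcal I}\), and (i) holds.
\item[(ii)] The choice of \(\bar P_i\) and Lemma~\ref{lem:iteration}(i) give the bound \(2\varepsilon|x|^2\).
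\item[(iii)] Identity~\eqref{eq:ito} also holds for \(i=0\). Let \(k\to\infty\), using Lemma~\ref{lem:incentives} and Fatou's lemma, and then let \(T\to\infty\). Since \(|V_0(x)|\le\varepsilon|x|^2\), we obtain
\[
\E\int_0^\infty|\kappa(X_t)-KX_t|^2\dd t\le\varepsilon|x|^2+\varepsilon\,\E\int_0^\infty|X_t|^2\dd t .
\]
The last expectation is at most \(V_1(x)/\lambda_{\min}(N_1)\le C|x|^2\), with \(C\) independent of \(\varepsilon\).
\end{enumerate}
Decreasing \(\varepsilon\) gives the stated bounds and absorbs the change of coordinates. For a general \(K\in\mathcal G\), apply this result to a nearby gain provided by Lemma~\ref{lem:generic}, and use the continuity of \(P_i\) and the same bound on \(\E\int_0^\infty|X_t|^2\dd t\).
\end{proof}

\begin{remark}
No individual-rationality constraint appears because \(R_{ij}>0\) and the controls are unbounded, so the opponents can make any player's cost large. The content of the theorem is that this punishment can be made optimal for the punishers and can be triggered by the current state alone. The constant in (i) may depend on \(K\) and \(\varepsilon\).
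\end{remark}

\begin{remark}
We do not claim that \(\kappa\) is continuous, or that the closed-loop equation has a strong or unique solution. Definition~\ref{def:nash} covers all weak solutions, both in equilibrium and after a deviation. Deviations are deterred by the inequality in Lemma~\ref{lem:verify}(a), which holds at every state and for every action.
\end{remark}

\begin{theorem}[Existence and efficiency]
\label{thm:efficiency}
Suppose Assumptions~\ref{ass:stab}--\ref{ass:full} hold. Then:
\begin{enumerate}
\item[(i)] a stabilizing feedback Nash equilibrium exists;
\item[(ii)] for all weights \(\alpha_i\ge0\), not all zero, and every \(\varepsilon>0\), some equilibrium satisfies
\[
\sum_i\alpha_iV_i(x)\le(1+\varepsilon)\inf_{\text{plays from }x}\ \sum_{i:\,\alpha_i>0}\alpha_iJ_i\qquad\text{for all }x;
\]
\item[(iii)] for every \(R>0\), there are an equilibrium and a unit vector \(x\) with \(V_i(x)\ge R\) for all \(i\);
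\item[(iv)] if \(K^*\in\mathcal G\) is a linear equilibrium and some \(K\in\mathcal G\) has \(P_i(K)<P_i(K^*)\) for all \(i\), then some equilibrium is strictly better than \(K^*\) for every player at every \(x\ne0\).
\end{enumerate}
\end{theorem}
\begin{proof}
Parts (i) and (iv) follow directly from Theorem~\ref{thm:folk}. For the other parts, note that
\begin{equation}
\label{eq:closed}
P\ge0\ \text{ and }\ \mathcal L_K(P)<0\quad\Longrightarrow\quad P>0\ \text{ and }\ K\in\mathcal G,
\end{equation}
since \(Px=0\) implies \(x^\top\mathcal L_K(P)x\ge0\).
\begin{enumerate}
\item[(ii)] It suffices to show that the infimum is attained by a gain in \(\mathcal G\) that does not depend on \(x\). We recall Kleinman's argument~\cite{kleinman1968}. Let \(P\) be the weighted value matrix of a gain in \(\mathcal G\), and let \(K'\) minimize the weighted Hamiltonian of \(P\). Then \(\mathcal L_{K'}(P)+\sum_i\alpha_iW_i(K')\le0\), so \(K'\) is stabilizing and its value matrix is at most \(P\). Under iteration, the value matrices decrease and the gains converge. The limits solve the Riccati equation, and the limiting gain is stabilizing by~\eqref{eq:closed}. Completion of squares shows that it is optimal among all plays.
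\item[(iii)] For \(K\in\mathcal G\), the operator \(\mathcal L_K\) on \(\R^{n\times n}\) is stable. Its trace \(2n\tr A_K+(\tr C_K)^2+\int(\tr E_K)^2\dd\lambda\) is therefore negative. This fails for \(K=tD^\top\) with \(t\) large, so \(\mathcal G\) has a boundary point. By~\eqref{eq:closed}, \(P_1(K)\) is unbounded near that point. There is \(c>0\) with \(W_i(K)\ge cW_1(K)\) for all \(K\), and hence \(P_i(K)\ge cP_1(K)\) on \(\mathcal G\). Apply Theorem~\ref{thm:folk}.\qedhere
\end{enumerate}
\end{proof}

\section{An Example}
\label{sec:example}
In this section, we check the assumptions exactly for a game in which reducing noise is a public good. Let \(N=2\), \(n=3\), and \(m_1=m_2=1\). Take \(\lambda\) of total mass \(4\), and
\begin{gather*}
A=-\tfrac32I,\qquad B=0,\qquad E=-\tfrac12I,\qquad F=0,\qquad \sigma(x,u)=(x_2+u_1,\ x_3+u_2,\ x_1)^\top,\\
N_1=\diag\bigl(1,\tfrac32,\tfrac{27}{16}\bigr),\quad N_2=\diag\bigl(1,\tfrac{27}{16},\tfrac32\bigr),\quad R_1=\diag\bigl(1,\tfrac14\bigr),\quad R_2=\diag\bigl(\tfrac14,1\bigr).
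\end{gather*}
For \(0\le k\le1\), let \(K_k\) be the gain \(u=-k(x_2,x_3)^\top\). For \(P=\diag(p_1,p_2,p_3)\),
\[
\mathcal L_{K_k}(P)=-2P+\diag\bigl(p_3,\ (1-k)^2p_1,\ (1-k)^2p_2\bigr).
\]
Taking \(P=I\) shows that every \(K_k\) is stabilizing. Direct substitution gives \(P_1(K_{1/2})=P_2(K_{1/2})=I\). Since \(u_i^2+(x_{i+1}+u_i)^2\) is minimized at \(u_i=-x_{i+1}/2\), the gain \(K_{1/2}\) is a linear Nash equilibrium.

Here \(\mathcal J=\{0\}\), and the first column of \(CD\) is \((0,0,1)^\top\notin\ran D\). Also, \(Q_1(I)=\diag(2,\frac54)\) and \(Q_2(I)=\diag(\frac54,2)\) send \((1,1)^\top\) to independent vectors. Thus Assumptions~\ref{ass:stab}--\ref{ass:full} hold.

The matrix \(\Delta=2I-P_1(K_{3/5})-P_2(K_{3/5})\) solves
\[
\mathcal L_{K_{3/5}}(\Delta)+\tfrac{17}{400}\diag(0,1,1)=0 .
\]
It is diagonal and nonnegative, with \(\Delta_{22},\Delta_{33}\ge\frac{17}{800}\) and \(\Delta_{11}=\Delta_{33}/2\). Hence \(\Delta>0\). By Theorem~\ref{thm:folk}, this game has an exact memoryless equilibrium whose total cost is strictly below that of \(K_{1/2}\) at every nonzero state.

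\section{Conclusion}
\label{sec:conclusion}
We proved a folk theorem in pure stationary feedback strategies for stabilizable LQ jump-diffusion games with positive definite weights and one Brownian motion, under two rank conditions. In these games, the Nash property alone excludes no stabilizing linear behavior, up to an arbitrarily small error. The equilibrium certified by policy iteration is therefore singled out by the restriction on the strategy class, and any inefficiency it has is not forced by the absence of memory.

The construction needs \(n>m+\dim\mathcal J\), so it does not cover the two-dimensional numerical example of~\cite{wang2026}. It also uses the degeneracy of the diffusion, Borel feedback laws, and weak solutions. We do not know whether the result survives uniformly elliptic noise or a restriction to continuous feedback, or whether the efficient equilibria can be learned from data.

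\end{document}
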